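# Admissible hierarchies of higher order kernels

Claude

*Autonomous unpublished manuscript*

**Summary.** Berlinet attached to every density $K_0$ with enough moments a hierarchy of higher order kernels, all of them products of $K_0$ with polynomials. We ask when these kernels are admissible in the sense of Cline. We prove that if $K_0$ is a scale mixture of centred normal densities, then each member of its hierarchy, whatever its order and whatever derivative it estimates, is a scale mixture of the corresponding member of the Gaussian hierarchy. All these kernels are therefore admissible, and the orthogonal polynomials of $K_0$ satisfy a formula of Rodrigues type. In particular the hierarchy of $\exp(-|x|^\beta)$ is admissible exactly when $\beta\le 2$. In the opposite direction, if $K_0$ is bounded, has an exponential moment and generates an admissible hierarchy (derivative kernels included), then $\int (1+x^4)^{-1}\log K_0(x)\,dx>-\infty$. This excludes every bounded density with compact support. Finally, a continuous radial profile with finite moments gives admissible kernels of a prescribed order in all dimensions if and only if it is completely monotone.

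*Mathematics Subject Classification:* 62G07, 62C15, 42C05, 42A82

## 1 Introduction

The question is easiest to state for density estimation. Let $X_1,\dots,X_N$ be independent with density $f$, let $K$ be a square integrable kernel and put

$$f_N(x)=\frac1{Nh}\sum_{i=1}^N K\Big(\frac{X_i-x}{h}\Big).$$

With $\hat K(t)=\int e^{itx}K(x)\,dx$, the mean integrated squared error is given by (Watson and Leadbetter 1963)

$$2\pi\,\mathrm{MISE}=\int|1-\hat K(ht)|^2|\hat f(t)|^2dt+\frac1N\int|\hat K(ht)|^2\big(1-|\hat f(t)|^2\big)dt.\tag{1.1}$$

If $\hat K$ takes values outside $[0,1]$, moving them to the nearest point of $[0,1]$ lowers the error for every $f$, $N$ and $h$. Cline (1988) showed that this is the only way in which a kernel can be uniformly improved: $K$ is admissible if and only if $0\le\hat K\le1$.

Berlinet (1993) organized higher order kernels into hierarchies. A density $K_0$ is chosen, and the other members are obtained by multiplying it by reproducing kernels of polynomial spaces. They keep the support and the smoothness of $K_0$, and for the uniform and Epanechnikov densities they keep its asymptotic optimality. His multiple kernel method selects an order by moving along one hierarchy, so one would like every candidate to be admissible. This raises two questions:

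- Is admissibility passed on from $K_0$ to its hierarchy?
- Which initial shapes generate only admissible kernels?

The first answer is negative in general. The triangular density is admissible, while none of its kernels of order $4,6,8,\dots$ is (Sect. 5.2). Our main result, Theorem 3, gives a large class where inheritance does hold, in a much stronger form. If $K_0$ is a normal scale mixture, its kernel of order $r+2$ is

$$K_r(x)=\int_0^\infty\frac1\sigma\,G_r\Big(\frac x\sigma\Big)\,\nu_r(d\sigma),\tag{1.2}$$

where $G_r$ is the Gaussian kernel of that order and $\nu_r$ is a *probability* measure. Smoothing with $K_r$ thus amounts to averaging Gaussian-based estimates over window-widths. The same holds for the kernels that estimate derivatives. Formula (1.2) cannot be obtained by mixing term by term, because the map $K_0\mapsto K_r$ is not linear and $\nu_r$ changes with $r$.

At order two the admissibility of normal mixtures is immediate, and its converse in all dimensions is the theorem of Schoenberg (1938). At higher orders the positive results known to us rest on closed formulas. The Fourier transforms of the Gaussian hierarchy are explicit (Deheuvels 1977; Wand and Schucany 1990). So are those of polynomials times the weight in the Meixner–Pollaczek case, which covers the logistic and hyperbolic secant densities (see Mück and Yang 2022). Admissible kernels of high order can also be designed directly in the frequency domain (Hall and Marron 1988) or by twicing (Stuetzle and Mittal 1979), but these constructions leave the hierarchies. Our argument needs no formula for the orthogonal polynomials. It reduces the problem to the eigenvalues of a matrix pencil, to which the theorems of Helton and Vinnikov (2007) and of Stahl (2013) apply.

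Section 2 contains the definitions and a criterion for admissibility. Section 3 proves a representation theorem for completely monotone weights, and Sect. 4 applies it to hierarchies. Section 5 shows that very light tails are an obstruction. In Sect. 6 we let the dimension vary and obtain a necessary and sufficient condition. On the line our sufficient condition and our necessary condition do not meet, and we do not obtain a description of all admissible hierarchies in terms of the shape of $K_0$.

## 2 Admissible hierarchies

Let $V_r$ be the space of polynomials of degree at most $r$. Let $K_0$ be a density with finite moments up to order $2r$, and let $P_0,\dots,P_r$ be its orthonormal polynomials, with positive leading coefficients. The hierarchy of $K_0$ consists of the kernels

$$K_r^{(m)}(x)=\sum_{j=m}^rP_j^{(m)}(0)P_j(x)K_0(x),\qquad 0\le m\le r,$$

for all $r$ allowed by the moment condition. The kernel $K_r^{(m)}$ is the only element of $V_rK_0$ satisfying

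$$\int x^jK_r^{(m)}(x)\,dx=m!\,\delta_{jm},\qquad 0\le j\le r\tag{2.1}$$

(Berlinet 1993, Sect. 2). We write $K_r$ for $K_r^{(0)}$. If $K_0$ is symmetric, $K_r^{(m)}$ has the parity of $m$ and equals $K_{r-1}^{(m)}$ when $r-m$ is odd, so that only even values of $r-m$ matter.

The derivative $f^{(m)}$ is estimated by $N^{-1}h^{-m-1}\sum_i K((X_i-x)/h)$. The *transfer function* of $K$ is

$$T(t)=\hat K(t)/(it)^m .$$

By (2.1), the transfer function $T_r^{(m)}$ of $K_r^{(m)}$ is continuous and equals $1$ at the origin. For $K$ and $f^{(m)}$ in $L^2$, formula (1.1) holds with $T$ in place of $\hat K$ and $t^{2m}dt$ in place of $dt$.

We call $K$ *admissible* if $0\le T\le1$, and we call a hierarchy admissible if all its members are. The following lemma justifies the word. For $m=0$ it is due to Cline (1988).

**Lemma 1** *Let $K\in L^2$ have a continuous transfer function with $T(0)=1$. Then $K$ is admissible if and only if no other $\tilde K\in L^2$ has, at the same window-width, a MISE at most that of $K$ for all $N$ and all densities $f$ with $f^{(m)}\in L^2$.*

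*Proof.* If $T$ leaves $[0,1]$, its projection on $[0,1]$ is the transfer function of a better kernel. Conversely let $0\le T\le 1$, take $h=1$, and let $\tilde K$, with transfer function $S$, be at least as good as $K$. Letting $N\to\infty$ gives

$$\int D|\hat f|^2\le0,\qquad D(t)=t^{2m}\big(|1-S(t)|^2-(1-T(t))^2\big).$$

Put $\Lambda(t)=(1-|t|/\varepsilon)_+$. For $\omega>2\varepsilon$ we may take $\hat f(t)=\Lambda(t)+\frac12\Lambda(t-\omega)+\frac12\Lambda(t+\omega)$, since this corresponds to a Fejér density multiplied by $1+\cos\omega x$. As $T(0)=1$, the central term contributes at least $-o(\varepsilon)$. Hence $D(\omega)\le0$ at every Lebesgue point $\omega>0$ of the even function $D$, and so $\operatorname{Re}S\ge T$ a.e. Now take $N=1$, $\hat f=\Lambda$ and let $\varepsilon\to0$. This gives $\int t^{2m}|S|^2\le\int t^{2m}T^2$, whence $S=T$ a.e. □

Define

$$\varphi_j(t)=i^{-j}\int e^{itx}P_j(x)K_0(x)\,dx,\qquad a_{j,m}=i^{j-m}P_j^{(m)}(0).$$

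The $\varphi_j$ are known in physics as Krylov wave functions (Mück and Yang 2022). We have

$$t^mT_r^{(m)}(t)=\sum_{j=m}^ra_{j,m}\varphi_j(t).\tag{2.2}$$

When $K_0$ is symmetric, the zeros of $P_j$ are real, simple and symmetric. Therefore $a_{j,m}>0$ if $j-m\in\{0,2,4,\dots\}$, and $a_{j,m}=0$ otherwise.

**Theorem 1** *Let $K_0$ have finite moments of all orders. Its hierarchy is admissible if and only if $\varphi_j(t)\ge0$ for all $j\ge0$ and $t>0$.*

*Proof.* Necessity follows from (2.2) with $m=r=j$. Conversely, the condition on $\varphi_0$ makes $K_0$ symmetric, so the transfer functions are even, and they are non-negative by (2.2).

Fix $r$ and denote the right side of (2.2) by $F_m$. The Christoffel–Darboux formula reads

$$(x-y)\sum_{j=0}^rP_j(x)P_j(y)=b\,\big(P_{r+1}(x)P_r(y)-P_r(x)P_{r+1}(y)\big),\qquad b>0 .$$

Differentiate it $m$ times in $y$ at $0$, multiply by $K_0(x)$ and take Fourier transforms. With $F_{-1}=0$ the result is

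$$F_m'=mF_{m-1}-b\,(a_{r,m}\varphi_{r+1}+a_{r+1,m}\varphi_r)\le mF_{m-1}\quad\text{on }(0,\infty).$$

Since $F_m(0)=\delta_{m0}$, induction on $m$ gives $F_m(t)\le t^m$. □

Let $g$ be the standard normal density and $(G_r^{(m)})$ its hierarchy. The Fourier transform of $G_r^{(m)}$ is $e^{-t^2/2}$ times an element of $V_r$, and it equals $(it)^m+O(t^{r+1})$. For even $r-m$ its transfer function is therefore

$$e^{-t^2/2}\sum_{k=0}^{(r-m)/2}\frac{(t^2/2)^k}{k!}=\Pr\big(\chi^2_{r-m+2}>t^2\big).\tag{2.3}$$

## 3 Completely monotone weights

A function $W$ on $(0,\infty)$ is completely monotone if $(-1)^kW^{(k)}\ge0$ for all $k$. By Bernstein's theorem, this means that $W(u)=\int e^{-su}\rho(ds)$ for a positive measure $\rho$ on $[0,\infty)$. An integral of such functions against a positive measure is completely monotone as soon as it is finite everywhere.

### 3.1 A lemma on matrix pencils

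We use two published results.

**(HV)** Let $p(x,y,z)$ be a real homogeneous polynomial with $p(1,0,0)=1$, such that $p(\cdot,y,z)$ has only real roots for all real $y,z$. Then $p=\det(xI+yA'+zB')$ for some real symmetric matrices $A',B'$ (Helton and Vinnikov 2007; in this form, Lewis et al. 2005).

**(S)** If $A'$ is symmetric and $B'$ is positive semidefinite, then $u\mapsto\operatorname{tr}\exp(-A'-uB')$ is completely monotone (Stahl 2013; another proof is in Heinävaara 2023).

The next lemma combines them with the symmetrization of hyperbolic polynomials used by Bauschke et al. (2001). Lieb and Seiringer (2012) obtained the special case of (3.1) below in which all $s_j$ are $0$ or $1$.

**Lemma 2** *Let $A,B$ be real symmetric matrices of order $k$, with $B$ positive semidefinite and $A+uB$ positive definite for $u>0$. If $W$ is completely monotone, so is $u\mapsto\det W(A+uB)$.*

*Proof.* Denote the eigenvalues of a matrix by $\lambda_1,\dots,\lambda_k$. Writing each factor $W(\lambda_j)$ as a Laplace transform and symmetrizing, we see that $\det W(A+uB)$ is an integral, against a positive measure in $s\in[0,\infty)^k$, of the functions

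$$\sum_{\gamma\in\mathfrak S_k}\exp\Big(-\sum_js_{\gamma(j)}\lambda_j(A+uB)\Big).\tag{3.1}$$

Fix $s$ and put

$$p(x,y,z)=\prod_{\gamma\in\mathfrak S_k}\Big(x+\sum_js_{\gamma(j)}\lambda_j(yA+zB)\Big).$$

This expression is symmetric in the eigenvalues, so it is a real homogeneous polynomial in $(x,y,z)$. It satisfies the hypotheses of (HV). Hence there are symmetric $A',B'$ such that the eigenvalues of $yA'+zB'$ are the $k!$ numbers $\sum_js_{\gamma(j)}\lambda_j(yA+zB)$. Taking $(y,z)=(0,1)$ shows that $B'$ is positive semidefinite. Taking $(y,z)=(1,u)$ identifies (3.1) with $\operatorname{tr}\exp(-A'-uB')$, and (S) applies. □

### 3.2 The representation theorem

Given $0<z_1<\dots<z_n$, let $\ell$ be the polynomial of degree $n$ defined by

$$\int_0^\infty u^{z-1}\ell(u)e^{-u}du=\Gamma(z)\prod_{i=1}^n(z_i-z),\qquad z>0.\tag{3.2}$$

It exists because $\int_0^\infty u^{z-1+k}e^{-u}du=\Gamma(z)\,z(z+1)\cdots(z+k-1)$. When the $z_i$ are spaced by one, $\ell$ is a multiple of a Laguerre polynomial.

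**Theorem 2** *Let $W\not\equiv0$ be completely monotone and $n\ge1$. Suppose that the interval*

$$J=\Big\{z>0:\int_0^\infty u^{z-1}(1+u)^nW(u)\,du<\infty\Big\}$$

*has non-empty interior and contains $z_1<\dots<z_n$. The polynomials $q\in V_n$ such that*

$$\int_0^\infty u^{z_i-1}q(u)W(u)\,du=0,\qquad i=1,\dots,n,\tag{3.3}$$

*are the multiples of a single polynomial $Q$, which satisfies*

$$Q(u)W(u)=\int_0^\infty\ell(su)e^{-su}\rho(ds),\qquad u>0 .$$

*Here $\rho$ is a positive measure on $(0,\infty)$, and $\int s^{-z}\rho(ds)<\infty$ for all $z\in J\setminus\{z_1,\dots,z_n\}$.*

*Proof.* Write $\Delta(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j)$. Recall that $\det[\mu_k^{c_i}]>0$ when $0<\mu_1<\dots<\mu_n$ and $c_1<\dots<c_n$.

*Step 1: a determinant.* For $z\in J$ put $z_0=z$ and

$$D(z)=\det\Big[\int_0^\infty u^{z_i-1+k}W(u)\,du\Big]_{0\le i,k\le n}.$$

Expansion along the first row gives $D(z)=\int_0^\infty u^{z-1}Q(u)W(u)\,du$, where $Q\in V_n$ does not depend on $z$. Since $D(z_i)=0$ for $i\ge1$, $Q$ satisfies (3.3). By Andréief's identity,

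$$D(z)=\int_{0<\lambda_0<\dots<\lambda_n}\det[\lambda_k^{z_i-1}]_{0\le i,k\le n}\ \Delta(\lambda)\prod_{k=0}^nW(\lambda_k)\,d\lambda.\tag{3.4}$$

The same identity shows that the minor with $1\le i\le n$ and $0\le k\le n-1$ is positive. Thus $Q\ne0$ and the system (3.3) has rank $n$.

*Step 2: interlacing.* In the determinant inside (3.4), factor $\lambda_k^{z-1}$ out of column $k$. The first row then consists of ones. Subtract from each column the preceding one, and use

$$\lambda_k^{z_i-z}-\lambda_{k-1}^{z_i-z}=(z_i-z)\int_{\lambda_{k-1}}^{\lambda_k}\mu^{z_i-z-1}d\mu .$$

This is the inductive step of the formula of Gelfand and Naimark (1957). It yields

$$\det[\lambda_k^{z_i-1}]=\prod_{i=1}^n(z_i-z)\int u^{z-1}\det[\mu_k^{z_i-2}]_{1\le i,k\le n}\,d\mu,\qquad u=\frac{\lambda_0\cdots\lambda_n}{\mu_1\cdots\mu_n},\tag{3.5}$$

where the integral is over $\lambda_0<\mu_1<\lambda_1<\dots<\mu_n<\lambda_n$. The integrand is positive, so after substitution in (3.4) we may integrate first in $\lambda$, with $\mu$ fixed.

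*Step 3: a change of variables.* As in Anderson (1991), we use partial fractions:

$$R(x)=\frac{\prod_{k=0}^n(x-\lambda_k)}{\prod_{k=1}^n(x-\mu_k)}=x-c-\sum_{k=1}^n\frac{y_k}{x-\mu_k}.\tag{3.6}$$

Interlacing gives $y_k>0$, and evaluation at $x=0$ gives $c=u+\sum_k y_k/\mu_k$.

Conversely, let $u,y_1,\dots,y_n$ be positive and define $c$ by this relation. The right side of (3.6) increases from $-\infty$ to $+\infty$ on each of the $n+1$ intervals determined by the $\mu_k$, and it is negative at $0$. Its zeros are therefore positive and interlace with $\mu$. So $\lambda\mapsto(u,y)$ is a bijection onto $(0,\infty)^{n+1}$.

To find the Jacobian, consider the coefficients of the monic polynomial $\prod(x-\lambda_k)$. As functions of $\lambda$ they have Jacobian $\pm\Delta(\lambda)$. With $\omega(x)=\prod(x-\mu_k)$, the polynomial equals $(x-c)\omega(x)-\sum_k y_k\,\omega(x)/(x-\mu_k)$. Evaluating the polynomials $\omega(x)/(x-\mu_k)$ at the points $\mu_j$ shows that the Jacobian with respect to $(c,y)$ is $\pm\prod_k\omega'(\mu_k)/\Delta(\mu)=\pm\Delta(\mu)$. Hence

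$$\Delta(\lambda)\,d\lambda=\Delta(\mu)\,du\,dy.\tag{3.7}$$

Finally, by (3.6) the $\lambda_k$ are the eigenvalues of $A_{\mu,y}+uB$, where

$$A_{\mu,y}=\begin{pmatrix}\operatorname{diag}(\mu)&\sqrt y\\ \sqrt y^{\,\top}&\sum_k y_k/\mu_k\end{pmatrix},\qquad B=\operatorname{diag}(0,\dots,0,1),$$

and $\sqrt y$ is the column with entries $\sqrt{y_k}$. Katsnelson (2016) studied traces of functions of such pencils.

*Step 4: conclusion.* From (3.4), (3.5) and (3.7) we get, for $z\in J\setminus\{z_1,\dots,z_n\}$,

$$D(z)=\prod_{i=1}^n(z_i-z)\int_0^\infty u^{z-1}W^*(u)\,du,\tag{3.8}$$

where

$$W^*(u)=\int_{0<\mu_1<\dots<\mu_n}\int_{(0,\infty)^n}\det W(A_{\mu,y}+uB)\,\det[\mu_k^{z_i-2}]\,\Delta(\mu)\,dy\,d\mu .$$

By Lemma 2, the integrand is completely monotone in $u$. In particular $W^*$ is non-increasing. It is finite a.e. by (3.8), hence finite everywhere, and so it is completely monotone.

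Write $W^*(u)=\int e^{-su}\rho(ds)$. The integral in (3.8) is finite and equals $\Gamma(z)\int s^{-z}\rho(ds)$, so $\rho$ has no atom at $0$ and has the stated moments. By (3.2) and Fubini's theorem, the Mellin transform of $\int\ell(su)e^{-su}\rho(ds)$ converges absolutely at these $z$ and equals $D(z)$. This function and $QW$ are continuous and have the same Mellin transform on an open interval, so they coincide. □

## 4 Hierarchies of normal mixtures

We call $K_0$ a *normal mixture* if $K_0(x)=\int\sigma^{-1}g(x/\sigma)\,\nu_0(d\sigma)$ for a probability measure $\nu_0$ on $(0,\infty)$. By Bernstein's theorem these are the densities $W(x^2)$ with $W$ completely monotone.

### 4.1 The mixture formula

**Theorem 3** *Let $K_0$ be a normal mixture with finite moments up to order $2r$, and let $0\le m\le r$ with $r-m$ even. There is a probability measure $\nu=\nu_{r,m}$ on $(0,\infty)$ such that*

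$$K_r^{(m)}(x)=\int\frac1{\sigma^{m+1}}\,G_r^{(m)}\Big(\frac x\sigma\Big)\,\nu(d\sigma),\qquad x\ne0.\tag{4.1}$$

*Proof.* For $r=0$ take $\nu_0$. For $r=m=1$ take $\nu$ proportional to $\sigma^2\nu_0$. Otherwise write $r=2n+e$ and $m=2l+e$, with $e\in\{0,1\}$, $n\ge1$ and $0\le l\le n$.

By parity, $K_r^{(m)}(x)=x^eq(x^2)W(x^2)$ with $q\in V_n$. With $u=x^2$, the conditions (2.1) become

$$\int_0^\infty u^{j+e-1/2}q(u)W(u)\,du=m!\,\delta_{jl},\qquad 0\le j\le n .$$

Thus $q$ satisfies (3.3), the $z_i$ being the $n$ numbers $j+e+\frac12$ with $j\neq l$. The moment assumption ensures that $J$ contains $[e+\frac12,\,n+e+\frac12]$. By Theorem 2,

$$K_r^{(m)}(x)=c\int x^e\ell(sx^2)e^{-sx^2}\rho(ds)$$

for a constant $c$. By (3.2) and the uniqueness statement of Theorem 2, applied to the weight $e^{-u/2}$, the function $x^e\ell(x^2/2)e^{-x^2/2}$ is a non-zero multiple of $G_r^{(m)}(x)$.

Put $s=1/(2\sigma^2)$. We obtain (4.1) with $\nu$ equal to a constant times $\sigma^{m+1+e}$ times the image of $\rho$. This measure has constant sign. It is finite, because $(m+1+e)/2=l+e+\frac12$ lies in $J$ and is not one of the $z_i$. Integrating (4.1) against $x^m$ shows that its total mass is one. □

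**Corollary.** *Under the assumptions of Theorem 3 the following hold.*

(i) *The transfer function is*
$$T_r^{(m)}(t)=\int\Pr\big(\chi^2_{r-m+2}>\sigma^2t^2\big)\,\nu(d\sigma).$$
*It decreases strictly from $1$ to $0$ on $[0,\infty)$. In particular $K_r^{(m)}$ is admissible.*

(ii) *We have $\varphi_r(t)>0$ for all $t>0$. If $r\ge m+2$, then $T_{r-2}^{(m)}(t)<T_r^{(m)}(t)$ for all $t\neq0$.*

(iii) *For even $r$, $\int|K_r|\le\int|G_r|$.*

(iv) *There is a normal mixture $M_r$ such that*
$$P_r(x)K_0(x)=\frac{(-1)^r}{P_r^{(r)}(0)}\,\frac{d^r}{dx^r}M_r(x),\qquad x\neq0.$$

*Proof.* Integrate (4.1) against $e^{itx}-\sum_{j<m}(itx)^j/j!$. This function is bounded by $|tx|^m/m!$, so Fubini's theorem applies, and (2.1) and (2.3) give (i).

Taking $m=r$ in (i) gives $\varphi_r>0$, and the rest of (ii) follows from (2.2). Assertion (iii) is the triangle inequality in (4.1).

For (iv), use (4.1) with $m=r$. We have $K_r^{(r)}=P_r^{(r)}(0)P_rK_0$ and $G_r^{(r)}=(-1)^rg^{(r)}$. Take $M_r(x)=\int\sigma^{-1}g(x/\sigma)\,\nu(d\sigma)$. Differentiation under the integral is legitimate for $x\ne0$, since $\sigma^{-k-1}|g^{(k)}(x/\sigma)|\le C_k|x|^{-k-1}$. □

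These statements have a direct meaning for the multiple kernel method. Suppose the kernels are square integrable and $f^{(m)}\in L^2$. By (1.1), (i) and (ii), raising the order or reducing the window-width always lowers the integrated squared bias and always raises the integrated variance. This holds for every such $f$ and every sample size. By (iii), no normal mixture produces more negative mass, at a given order, than the normal density itself.

### 4.2 Examples

**(a)** The density $A\exp(-|x|^\beta)$, $\beta>0$, generates an admissible hierarchy if and only if $\beta\le2$. For $\beta\le2$ the function $\exp(-u^{\beta/2})$ is completely monotone, and the Corollary applies. For $\beta>2$ the first member already fails, as is classical: otherwise $\exp(-|x|^\beta)=1+o(x^2)$ would be a non-constant characteristic function.

**(b)** The Corollary also covers $A|x|^\alpha\exp(-|x|^\beta)$ for $-1<\alpha\le0$ and $0<\beta\le2$, and every finite mixture of centred normal densities. It covers Student densities at all orders permitted by their moments.

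**(c)** For the Laplace density $K_0(x)=\frac12e^{-|x|}$ one has

$$K_2(x)=\frac{12-x^2}{20}\,e^{-|x|},\qquad \hat K_2(t)=\frac{5+15t^2+6t^4}{5(1+t^2)^3}.$$

The variable $v=\sigma^2/2$ has density $e^{-v}$ under $\nu_0$, and density $\frac15(3+2v)e^{-v}$ under $\nu_{2,0}$.

## 5 Hierarchies with light tails

### 5.1 A necessary condition

We need a lemma in the spirit of Marcinkiewicz's theorem. It says that a zero-free Laplace transform which stays close to one in modulus near the origin cannot be too small further along the imaginary axis. Throughout this subsection $\eta=1/100$.

**Lemma 3** *For each $\delta>0$ there is a constant $C(\delta)$ with the following property. Let $X\ge0$ be a random variable such that $L(z)=Ee^{-zX}$ has no zero in $\operatorname{Re}z\ge0$, and $|L(is)|\ge e^{-\eta}$ for $|s|\le\delta$. Then*

$$\int\frac{-\log|L(is)|}{1+s^4}\,ds\le C(\delta).$$

*Proof.* By rescaling $X$ we may suppose $\delta=1$. The function $H=-\log|L|$ is non-negative and harmonic in the right half-plane, and continuous up to the boundary. Hence, for some $a\ge0$,

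$$H(y+ix)=ay+\frac1\pi\int\frac{y\,H(is)}{y^2+(s-x)^2}\,ds .$$

The part $|s|\le1$ of the integral term lies in $[0,\eta]$. Put

$$\tau=a+\frac1\pi\int_{|s|>1}\frac{H(is)}{s^2}\,ds,\qquad\kappa=\frac1\pi\int_{|s|>1}\frac{H(is)}{s^4}\,ds .$$

It suffices to bound $\kappa$, and we may assume $\kappa\ge1$. From $s^{-2}-y^2s^{-4}\le(y^2+s^2)^{-1}\le s^{-2}$ we get

$$\tau y-\kappa y^3\le H(y)\le\tau y+\eta,\qquad y>0.\tag{5.1}$$

For $x=\frac12$, $0<y\le\frac14$ and $|s|>1$, the average of $(y^2+(s\pm x)^2)^{-1}$ over the two signs is

$$\frac{s^2+x^2+y^2}{s^4-2s^2(x^2-y^2)+(x^2+y^2)^2}\ge\frac1{s^2}+\frac1{4s^4}.$$

Since $H(is)$ is even in $s$, it follows that

$$H(y+i/2)\ge\tau y+\kappa y/4,\qquad 0<y\le\tfrac14.\tag{5.2}$$

Choose $y$ so that $8\kappa y^3=\eta$. Then $y\le\frac14$. Let $Y=e^{-y(X-\tau)}$. By (5.1), $EY\ge e^{-\eta}$ and $EY^2\le e^{\eta}$. Therefore $E(Y-1)^2\le e^\eta-2e^{-\eta}+1<0.04$, and $E|Y-1|<0.2$. By (5.2),

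$$e^{-\kappa y/4}\ge\big|E(Ye^{-iX/2})\big|\ge|L(i/2)|-0.2>0.79>e^{-1/4}.$$

Thus $\kappa y<1$, that is, $\kappa^2<8/\eta$. □

**Theorem 4** *Let $K_0$ be a bounded density with finite moments of all orders, such that polynomials are dense in $L^2(K_0)$. If its hierarchy $(K_r^{(m)})_{0\le m\le r}$ is admissible, then*

$$\int\frac{\log K_0(x)}{1+x^4}\,dx>-\infty .$$

The assumptions on moments and on density of polynomials hold whenever $\int e^{c|x|}K_0(x)\,dx<\infty$ for some $c>0$. So no bounded density with compact support generates an admissible hierarchy, and neither does any density bounded by $C\exp(-c|x|^3)$.

*Proof.* As $K_0$ is bounded and $\hat K_0\ge0$, the function $\hat K_0$ is integrable. We may therefore take $K_0$ uniformly continuous, with $K_0(0)>0$. By Theorem 1, all $\varphi_j$ are non-negative on $(0,\infty)$. For $\operatorname{Re}z>0$ put

$$\Phi_j(z)=\int_0^\infty e^{-zt}\varphi_j(t)\,dt=i^{-j}\int\frac{P_j(x)K_0(x)}{z-ix}\,dx .$$

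The quotient $(P_j(x)-P_j(-iz))/(z-ix)$ is a polynomial in $x$ of degree less than $j$. Orthogonality then gives

$$i^jP_j(-iz)\,\Phi_j(z)=\int\frac{P_j(x)^2K_0(x)}{z-ix}\,dx .$$

The right side has positive real part, so $\Phi_j$ has no zero.

Fix $y>0$. The function $L_j(z)=\Phi_j(y+z)/\Phi_j(y)$ is the Laplace transform of a probability density on $(0,\infty)$, and it has no zero in $\operatorname{Re}z\ge0$. By Parseval's identity in $L^2(K_0)$,

$$\sum_j|\Phi_j(y+is)|^2=\int\frac{K_0(x)}{y^2+(s-x)^2}\,dx=\frac\pi y\,K_{0,y}(s),$$

where $K_{0,y}$ is the Poisson integral of $K_0$. With the probabilities $p_j=\Phi_j(y)^2/\sum_k\Phi_k(y)^2$ this reads

$$U_y(s):=\frac{K_{0,y}(s)}{K_{0,y}(0)}=\sum_jp_j|L_j(is)|^2\le1.\tag{5.3}$$

As $y\to0$, $U_y$ tends uniformly to $K_0/K_0(0)$. Hence there is $\delta>0$ such that $U_y\ge1-\eta/8$ on $[-\delta,\delta]$ for all small $y$.

For every real $v$ we have the elementary inequality

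$$\sup_{|s|\le\delta}(1-\cos sv)\le\min\Big(2,\frac{\delta^2v^2}2\Big)\le\frac4\delta\int_0^\delta(1-\cos sv)\,ds .$$

Each $|L_j(is)|^2$ is a real characteristic function, so this inequality and (5.3) give

$$\sum_jp_j\sup_{|s|\le\delta}\big(1-|L_j(is)|^2\big)\le\frac4\delta\int_0^\delta(1-U_y(s))\,ds\le\frac\eta2 .$$

Let $I$ be the set of indices for which the supremum is at most $\eta$. By Markov's inequality, $p(I)=\sum_{j\in I}p_j\ge\frac12$. Lemma 3 applies to each $j\in I$, because $1-\eta\ge e^{-2\eta}$. From (5.3) and Jensen's inequality,

$$0\le-\log U_y(s)\le\log2+2\sum_{j\in I}\frac{p_j}{p(I)}\big(-\log|L_j(is)|\big).$$

Therefore $\int(1+s^4)^{-1}(-\log U_y(s))\,ds$ is bounded independently of small $y$. Fatou's lemma completes the proof. □

*Remark.* Theorem 4 does not say which member of the hierarchy fails. We do not know whether an admissible hierarchy can have tails of order $\exp(-|x|^\beta)$ with $2<\beta<3$.

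### 5.2 The triangular hierarchy

The failure may occur at once. The density $K_0(x)=(1-|x|)_+$ is admissible, since $\hat K_0(t)=2(1-\cos t)/t^2$. We show that $K_{2n}$ is inadmissible for every $n\ge1$.

By (2.1), $K_{2n}(x)=q(x^2)K_0(x)$, where $q$ is the orthogonal polynomial of degree $n$ for the weight $\sqrt u\,(1-\sqrt u)$ on $(0,1)$. Two integrations by parts give

$$\hat K_{2n}(t)=\frac{2\,(q(0)-q(1)\cos t)}{t^2}+o(t^{-2}),\qquad t\to\infty .$$

Markov's theorem states that multiplying a weight by a strictly increasing function moves every zero to the right (Szegő 1975, Theorem 6.12.2). The ratio of $\sqrt{u(1-u)}$ to our weight is strictly increasing. Hence the zeros $u_k$ of $q$ are respectively smaller than $n$ points of $(0,1)$ placed symmetrically about $\frac12$. It follows that

$$|q(1)/q(0)|=\prod_k\frac{1-u_k}{u_k}>1,$$

and $\hat K_{2n}$ takes negative values.

## 6 Radial hierarchies

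Let $W\not\equiv0$ be continuous and non-negative on $[0,\infty)$, with finite moments of all orders. For even $r$, let $K_{r,d}$ be the unique function $P(x)W(|x|^2)$ on $\mathbb R^d$, with $\deg P\le r$, such that

$$\int \Pi(x)K_{r,d}(x)\,dx=\Pi(0)$$

for every polynomial $\Pi$ of degree at most $r$. Let $G_{r,d}$ be the kernel obtained from $W(u)=e^{-u/2}$. Cline's criterion for admissibility in $\mathbb R^d$ is again $0\le\hat K\le1$. The case $r=0$ of the next result is Schoenberg's theorem.

**Theorem 5** *For such a profile $W$ the following are equivalent.*

(i) *$W$ is completely monotone.*

(ii) *For all $d$ and all even $r$, there is a probability measure $\nu$ on $(0,\infty)$ such that $K_{r,d}(x)=\int\sigma^{-d}G_{r,d}(x/\sigma)\,\nu(d\sigma)$ for $x\neq0$.*

(iii) *For all $d$ and all even $r$, $K_{r,d}$ is admissible.*

(iv) *For some even $r$, $\hat K_{r,d}\ge0$ for infinitely many $d$.*

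*Proof.* Write $r=2n$. By uniqueness $K_{r,d}$ is radial, so $K_{r,d}(x)=q_d(|x|^2)W(|x|^2)$ with $q_d\in V_n$. Taking $\Pi=P$ shows that $q_d(0)>0$. Taking $\Pi=|x|^{2j}$ gives

$$\int_0^\infty u^{j+d/2-1}q_d(u)W(u)\,du=0,\qquad j=1,\dots,n.\tag{6.1}$$

Assume (i). For $n=0$, (ii) is Bernstein's theorem. For $n\ge1$, apply Theorem 2 with $z_j=j+d/2$ and argue as for Theorem 3. The mixing measure is finite because $d/2$ is not one of the $z_j$, and its mass is one because $\int K_{r,d}=1$.

As in (2.3), $\hat G_{r,d}(t)=\Pr(\chi^2_{r+2}>|t|^2)$. So (ii) implies (iii), which clearly implies (iv).

Assume (iv), and let $b\le\infty$ be the upper end of the support of $W$. By (6.1), $q_d$ is the orthogonal polynomial of degree $n$ for the weight $u^{d/2}W(u)$. Its zeros $u_{d,1},\dots,u_{d,n}$ thus lie in $(0,b)$. We claim that they all tend to $b$ as $d\to\infty$.

Put $p(u)=q_d(u)/(u-u_{d,k})$. By orthogonality, $u_{d,k}$ is the mean of the probability density proportional to $p(u)^2u^{d/2}W(u)$. Let $0<c<c'<b$. Since $V_{n-1}$ has finite dimension, $\int_0^cp^2W\le C\int_{c'}^\infty p^2W$ with $C$ independent of $p$. The mass of $[0,c]$ under this density is therefore at most $C(c/c')^{d/2}$, which tends to zero. This proves the claim.

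For infinitely many $d$, the function $W(|x|^2)\prod_k(1-|x|^2/u_{d,k})$ is continuous, integrable and has a non-negative Fourier transform. It is then positive definite on $\mathbb R^d$ and on all its subspaces. Passing to the limit, $(1-|x|^2/b)^nW(|x|^2)$ is positive definite in every dimension, with the convention $1/\infty=0$. By Schoenberg's theorem, $(1-u/b)^nW(u)$ is completely monotone. A non-zero completely monotone function never vanishes, so $b=\infty$ and (i) holds. □
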